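# Optimal Conformal Prediction Without the Test Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much conformal prediction must lose when the privileged information (PI) that explains corruptions in the training data is absent at test time. Let $\pi$ be the probability that a sample is clean given its PI, and let $\varepsilon=\min\{1,1/(\alpha n\pi)\}$. We compare all methods with distribution-free coverage $1-\alpha$ by their regret, a normalized excess size. Up to universal constants, the minimax regret is the mean of $\varepsilon$ if the test PI is observed, and the mean of $\varepsilon$ over its worst $\alpha$-fraction if it is not. This holds for every $n\ge2$, every $\alpha\le1/2$ and every law of $\pi$, with no overlap or moment condition. The optimum without test PI is attained by a new tuning-free calibration scheme, whose guarantees persist when the corruptions adapt to earlier data. When $\mathbb E[1/\pi]$ is bounded, its regret is of order $1/n$, whereas that of privileged conformal prediction can be of order $1/\sqrt n$ for every value of its tuning parameter.

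## 1 Introduction

### 1.1 Motivation

Weighted conformal prediction corrects a biased calibration set by reweighting it, and its guarantee relies on the weight of the test point [3]. Feldman and Romano [1] pointed out that, with corrupted data, this weight often depends on information collected only during training. Their *privileged conformal prediction* (PCP) replaces it by an upper bound. In their experiments, PCP performs almost as well as an infeasible method that sees the test PI.

This leaves a basic question open: what is the test weight worth? We answer it by finding, up to universal constants, the best performance possible with and without it.

### 1.2 Problem setup

We are given $n\ge2$ calibration samples. Sample $i$ has a clean pair $(X_i,Y_i)$, a corruption indicator $M_i$, and a clean probability $\pi_i\in[0,1]$. The pair is observed when $M_i=0$. We assume that there is a filtration $(\mathcal F_i)$, to which the samples are adapted, such that

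$$
(X_i,Y_i)\sim P\ \text{ independently of }\mathcal F_{i-1},\qquad \mathbb P(M_i=0\mid\mathcal F_{i-1},X_i,Y_i,\pi_i)=\pi_i. \tag{1}
$$

The test pair is an independent draw from $P$. Throughout, $0<\alpha\le1/2$, and we require

$$
\mathbb P(Y^{\rm test}\in C(X^{\rm test}))\ge1-\alpha. \tag{2}
$$

**Example 1** (Privileged information). As in [1], the samples are i.i.d., the PI $Z$ satisfies $(X,Y)\perp M\mid Z$, and $\pi=\mathbb P(M=0\mid Z)$ is known. The corruption may affect the features, the response, or both.

**Example 2** (Adaptive labeling). A hospital orders a costly scan with a logged probability, and revises its policy as results come in. Exchangeability fails, but (1) holds.

**Example 3** (Sequential treatments). We wish to predict the outcome of a fixed treatment plan from a sequentially randomized study. A sample is clean if its assignments follow the plan, and $\pi$ is the product of the assignment probabilities along the planned course. This product is unknown for subjects who leave the plan.

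We distinguish three regimes by which clean probabilities a method may see. In regime **T** it sees those of all calibration samples and of the test point. In regime **P**, the setting of [1], it sees those of all calibration samples. In regime **C** it sees only those of the clean calibration samples.

To measure efficiency, fix a non-conformity score $\mathcal S$, fitted on separate data, and write $S_i=\mathcal S(X_i,Y_i)$. Let $A$ be the miscoverage rate of a calibrated set $\{y:\mathcal S(x,y)\le t\}$, conditional on its threshold $t$. Its *regret* is

$$
\mathcal R=1-\mathbb E\sqrt{A/\alpha}=\frac{\alpha-\mathbb EA}{2\alpha}+\frac12\,\mathbb E\big(1-\sqrt{A/\alpha}\big)^2. \tag{3}
$$

Under (2), both terms are nonnegative. They measure overcoverage and the fluctuation of the conditional coverage.

Regret controls size. Suppose the threshold set with miscoverage $v$ has mean size $\ell(v)$, where $\ell$ is bounded and twice differentiable at $\alpha$. A Taylor expansion then gives $\mathbb E\ell(A)-\ell(\alpha)\le c_{\ell,\alpha}\mathcal R$. In the benchmark of Section 3.3, regret is exactly the normalized excess length.

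### 1.3 Our contribution

Put $\varepsilon=\min\{1,1/(\alpha n\pi)\}$. Its mean over its worst $\alpha$-fraction is

$$
{\rm Tail}_\alpha(\varepsilon)=\max\{\mathbb E[g\varepsilon]/\alpha:\ 0\le g\le1,\ \mathbb Eg=\alpha\}.
$$

We prove that the minimax regret is as follows, up to universal constants. The lower bound in the last row assumes $\mathbb E\pi\le1/2$.

| Regime | Minimax regret |
|---|---|
| T | $\Delta_T=\mathbb E\varepsilon$ |
| P | $\Delta_P={\rm Tail}_\alpha(\varepsilon)$ |
| C | $\Delta_C=\min\{1,\mathbb E\varepsilon/\alpha\}$ |

Since $\Delta_T\le\Delta_P\le\Delta_C\le\Delta_T/\alpha$, the test weight never improves the minimax rate in $n$, however heavy-tailed the weights are. It can be worth a factor of order $1/\alpha$, and the table says when.

The last two rows are attained by *budgeted conformal prediction* (BCP). This method needs no knowledge of the law of $\pi$, and it is valid under (1) alone.

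## 2 Background and related work

### 2.1 Weighted and privileged conformal prediction

Split conformal prediction [2] thresholds at the $\lceil(1-\alpha)(n+1)\rceil$-th smallest score. Weighted conformal prediction [3] gives each clean score the weight $1/\pi_i$, places the test weight at $+\infty$, and takes a weighted $(1-\alpha)$-quantile. The same correction appears in importance sampling [4].

PCP [1] runs the weighted procedure at level $1-\alpha+\beta$, for a parameter $\beta\in(0,\alpha)$. In place of the test weight it uses $\tilde w$, the $(1-\beta)$-quantile of $1/\pi_1,\dots,1/\pi_n,\infty$. A union bound gives (2).

### 2.2 Additional related work

The robustness of PCP to inaccurate weights is analyzed in [5], and asymptotically valid sets with confounders absent at test time are built in [6]. Pournaderi [7] shows that the test weight is negligible at the $n^{-1/2}$ scale when the weights have finite variance. Choi [8] bounds the coverage lost by omitting it, and Li [9] studies finite-sample optimality when it is known. Clipping [10] and rejection sampling [11] give high-probability guarantees.

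For adaptive data, the conformal construction of [12] evaluates the joint likelihood under permutations. The method of [13] uses logged probabilities and gives high-probability guarantees. We know of no earlier minimax comparison of the three regimes.

Several of our tools have precedents. Our budget recursion is related to adaptive conformal inference [14], and has the form of the promised-value recursions of contract theory [15]. Returning a random iterate is the usual online-to-batch device. Logarithmic weights and their supermartingales are used for mean estimation in [16, 17]. The lower bound uses a constrained-risk argument in the spirit of [18].

## 3 Proposed method

### 3.1 A first approach: logarithmic weights

A simple deterministic rule already removes both the test weight and $\beta$. Let $b=\alpha(n+1)$, $\theta=e^{1/b}-1$ and $\psi(w)=b\log(1+\theta w)$. Define

$$
Q=\inf\Big\{t:\sum_{i:\,M_i=0,\ S_i\le t}\psi(1/\pi_i)\ge(1-\alpha)(n+1)\Big\},
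$$

with $\inf\emptyset=\infty$. Since $\psi(1)=1$, this is split conformal prediction when $\pi\equiv1$.

**Proposition 1.** *For i.i.d. samples satisfying (1), the set $\{y:\mathcal S(X^{\rm test},y)\le Q\}$ satisfies (2). If also $\pi\ge\pi_0>0$ and the scores have no ties, its coverage is at most $1-\alpha+5/(\alpha n\pi_0)$.*

The proof is in Appendix A.1. This rule has three limitations. It ignores the PI of corrupted samples, its proof needs independence, and one large weight can carry the sum far past its target. The next method avoids all three.

### 3.2 Our main proposal: Budgeted Conformal Prediction

BCP keeps a miscoverage budget $a$, initially $\alpha$. In each round it proposes a candidate set and returns it with a small probability $h$. Otherwise, it tests the candidate on a fresh sample and obtains a charge $L$, whose mean is at least the candidate's miscoverage. The new budget $a'$ solves $a=hL+(1-h)a'$. Errors of earlier candidates are thus offset by later ones.

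For a candidate $C$ and a sample $(X,Y,M,\pi)$, the charges in regimes P and C are

$$
L^P=\begin{cases}\dfrac{1-M}{\pi}\,\mathbf 1\{Y\notin C(X)\},&\pi\ge2h/\alpha,\\[4pt] 1,&\pi<2h/\alpha,\end{cases}
\qquad
L^C=1-\frac{1-M}{\pi}\,\mathbf 1\{\pi\ge2h/\alpha,\ Y\in C(X)\}.
$$

**Algorithm 1 (BCP).** Set $m=\lfloor n/2\rfloor$ and $a_1=\alpha$. For $k=1,\dots,m$, with $h_k=2/(m-k+2)$:

1. If $h_k>\alpha/2$ or $a_k\notin[\alpha/2,2\alpha]$, return the whole label space.
2. Form a candidate $C_k$ from $a_k$ and the samples before $m+k$. Return it with probability $h_k$.
3. Compute its charge $L_k$ on sample $m+k$, and set $a_{k+1}=(a_k-h_kL_k)/(1-h_k)$.

**Theorem 1.** *Under (1), Algorithm 1 satisfies (2), with either charge and any choice of candidates.*

The proof is in Appendix A.2. For efficiency, $C_k$ should have miscoverage close to $a_k$. We obtain such candidates from the first half of the data:

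$$
W_i=\frac{1-M_i}{\pi_i}\mathbf 1\Big\{\pi_i\ge\frac1{\alpha n}\Big\},\qquad
t(a)=\inf\Big\{t:\frac1m\sum_{i\le m}W_i\mathbf 1\{S_i>t\}\le a\Big\}, \tag{4}
$$

and $C_k(x)=\{y:\mathcal S(x,y)\le t(a_k)\}$.

**Theorem 2.** *Assume (1), and let the score have a continuous distribution under $P$. Suppose that, for a number $\Delta$ and every $i$, the conditional law of $\pi_i$ given $\mathcal F_{i-1}$ has $\Delta_P\le\Delta$ almost surely. Then BCP with the candidates (4) and the charge $L^P$ satisfies*

$$
\mathcal R\le c\,\Delta,
$$

*where $c$ is universal. The same holds with $L^C$ and $\Delta_C$ in place of $L^P$ and $\Delta_P$.*

The proof is in Appendices A.3 and A.4. For i.i.d. data with $\mathbb E[1/\pi]\le2$, the regret is at most $2c/(\alpha^2n)$. PCP does not reach this rate.

**Proposition 2.** *Fix $\alpha$. For all large $n$, there is an i.i.d. model with $\mathbb E[1/\pi]\le2$ in which PCP has regret at least $1/(5\alpha\sqrt n)$ for every $\beta\in(0,\alpha)$.*

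The proof is in Appendix A.5.

### 3.3 The value of privileged information

To compare arbitrary methods, including those that do not threshold a score, we use a benchmark. There are no features, corrupted responses are missing, and $Y$ has density $2y$ on $[0,1]$. The shortest fixed set with coverage $1-\alpha$ is $[\sqrt\alpha,1]$. For a set $C\subseteq[0,1]$ of length $|C|$, put

$$
\mathcal R=\frac{\mathbb E|C|-(1-\sqrt\alpha)}{\sqrt\alpha}.
$$

For threshold sets of the score $-y$, this equals (3). For threshold rules that use scores only through their ranks, the benchmark represents every continuous score distribution.

Call a possibly randomized method *valid* if it satisfies (2) for every i.i.d. law of $(Y,\pi)$ on $[0,1]^2$. Given a law $\mu$ of $\pi$, consider a method's worst regret over all couplings of $\mu$ with the benchmark law of $Y$. Let $\mathcal R_T^*,\mathcal R_P^*,\mathcal R_C^*$ be the infimum of this worst regret over the valid methods of each regime.

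**Theorem 3.** *There is a universal constant $c$ such that, for every $n\ge2$, $\alpha\le1/2$ and $\mu$,*

$$
\frac{\Delta_T}{500}\le\mathcal R^*_T\le c\,\Delta_T,\qquad
\frac{\Delta_P}{500}\le\mathcal R^*_P\le c\,\Delta_P,\qquad
\mathcal R^*_C\le c\,\Delta_C.
$$

*If $\mathbb E\pi\le1/2$, then also $\mathcal R^*_C\ge\Delta_C/500$.*

The proof is in Appendix A.6. The lower bounds apply even to methods tailored to $\mu$ and to the benchmark.

The gap between the first two regimes has a simple source. A method that sees the test PI can give large sets to just those points whose type is rarely clean. Without the test PI, it must allow for such points making up all of its errors, and it must enlarge the set for everyone.

## 4 Applications

### 4.1 Weak overlap

In Example 1, suppose $\mathbb P(\pi\le x)=x^\gamma$ on $[0,1]$. Define

$$
r(s)=\int_0^1\min\{1,s^{-1}u^{-1/\gamma}\}\,du.
$$

For large $s$ this is of order $s^{-\min(\gamma,1)}$, with an extra logarithm at $\gamma=1$. A change of variables gives $\Delta_T=r(\alpha n)$ and $\Delta_P=r(\alpha^{1+1/\gamma}n)$. Up to the constants of Theorem 3, losing the test PI is therefore equivalent to keeping only a fraction $\alpha^{1/\gamma}$ of the data.

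### 4.2 Adaptive labeling

In Example 2, suppose that in each round the policy may neglect a subpopulation of mass at most $q$, chosen from the past. It labels this subpopulation with probability at least $\pi_0$, and everyone else with probability at least $1/2$. Theorem 2 gives

$$
\mathcal R\le c\Big(\frac2{\alpha n}+\frac q{\alpha^2n\pi_0}\Big),
$$

without knowledge of $q$, $\pi_0$ or the policy. Thinning the labels to the common rate $\pi_0$ would also restore validity, but would retain only about $n\pi_0$ of them.

### 4.3 Sequential treatments

Example 3 lies in regime C. Theorem 1 gives finite-sample coverage from the logged probabilities, without estimating an outcome-level likelihood ratio as in [19]. Suppose all clean probabilities are of order $p$ and at most $1/2$. Then small regret requires $n$ of order $1/(\alpha^2p)$, compared with $1/(\alpha p)$ in regime P. The PI of the corrupted samples is thus worth a factor $1/\alpha$ in sample size, although their responses are never used.

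## 5 Discussion

Each piece of privileged information has a value that can be read off the law of $\pi$. The test weight affects how the optimal regret depends on $\alpha$, but not how it depends on $n$. The optimal rate does not require exchangeability either.

Our results have limitations. The methods need the clean probabilities themselves, while PCP needs them only up to a common factor. BCP is randomized and depends on the order of the samples. The constants are not optimized and we report no experiments, so PCP may give smaller sets when the weights are mild and $n$ is moderate.

## A Theoretical results

The letter $c$ denotes a universal constant that may change between lines. We use two elementary facts. First, for all real $z$,

$$
\sqrt{(1+z)_+}\ge1+z/2-z^2/2, \tag{5}
$$

and the right side is at most $9/8$. Second, if ${\rm Tail}_\alpha(\varepsilon)\le\Delta$, then every event $E$ satisfies

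$$
\mathbb E[\varepsilon\mathbf 1_E]\le\Delta\max\{\alpha,\mathbb P(E)\}. \tag{6}
$$

### A.1 Proof of Proposition 1

Give the test point its own $\pi$ and $M$. Assign each of the $n+1$ points the weight $w=(1-M)/\pi$, read as $0$ when $M=1$. Sort the points by clean score, breaking ties by index. Let $T_j$ be the sum of $\psi(w)$ over the first $j$ points. Let $\tau$ be the first $j$ with $T_j\ge n+1-b$, or $\infty$ if there is none.

If the point in position $j$ is the test point, it is missed only when $j>\tau$. By exchangeability, the miscoverage is at most $\mathbb E(n+1-\tau)_+/(n+1)$, with equality when there are no ties.

Given the scores, the weights are independent with means at most one. Hence

$$
e^{(T_j-j)/b}=\prod_{i\le j}\frac{1+\theta w_{(i)}}{1+\theta}
$$

is a nonnegative supermartingale. The inequality $x\le e^{x-1}$ gives, on $\{\tau<\infty\}$,

$$
n+1-\tau\le b\,e^{(n+1-b-\tau)/b}\le b\,e^{(T_\tau-\tau)/b}.
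$$

Optional stopping yields $\mathbb E(n+1-\tau)_+\le b$, which is (2).

For the upper bound we may assume $\alpha n\pi_0\ge1$, so that $1/b\le\theta\le2/b$. For $w\ge1$ we have $w/(1+\theta w)\le\psi(w)\le w$. Each increment of $T$ is therefore at most $1/\pi_0$, and has conditional mean at least $(1+\theta/\pi_0)^{-1}$. By optional stopping,

$$
\mathbb E\min\{\tau,n+1\}\le(n+1-b+1/\pi_0)(1+\theta/\pi_0).
$$

Dividing by $n+1$ gives the claim. ∎

### A.2 Proof of Theorem 1

Define

$$
\Omega_k=\prod_{i<k}(1-h_i)=\frac{(m-k+1)(m-k+2)}{m(m+1)},\qquad \omega_k=h_k\Omega_k.
$$

Run the recursion without the coin flips, and let $\sigma$ be the first round in which step 1 applies. Since $h_m=1$, we have $\sigma\le m$. Draw $J$ independently with $\mathbb P(J=k)=\omega_k$. The algorithm is equivalent to returning $C_J$ if $J<\sigma$, and the whole space otherwise.

Write $\mathbb E_k,\mathbb P_k$ for conditioning on $\mathcal F_{m+k-1}$. This $\sigma$-field determines $a_k$, the event $\{k<\sigma\}$, and the miscoverage $A_k$ of $C_k$. By (1), both charges satisfy

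$$
0\le\mathbb E_kL_k-A_k\le\mathbb P_k(\pi_{m+k}<2h_k/\alpha). \tag{7}
$$

For $k<\sigma$, both also satisfy $h_kL_k\le\alpha/2\le a_k$, so $a_{k+1}\ge0$. The update reads $\Omega_{k+1}a_{k+1}=\Omega_ka_k-\omega_kL_k$. Summing it and using (7), we obtain

$$
\mathbb E\Big[\sum_{k<\rho}\omega_kA_k+\Omega_\rho a_\rho\Big]\le\alpha \tag{8}
$$

for $\rho=\min\{\sigma,k_0\}$ and any deterministic $k_0\ge1$. The miscoverage of the algorithm is $\mathbb E\sum_{k<\sigma}\omega_kA_k$, so taking $k_0=m$ proves the theorem. ∎

### A.3 Lemma about the candidates

We use two inequalities for a sum $N=\sum d_i$ of martingale differences [20, Theorems 15.1 and 21.1]. If $\Phi$ is convex and increasing, with $\Phi(0)=0$ and $\Phi(2s)\le16\Phi(s)$, then

$$
\mathbb E\Phi(|N|)\le c\,\mathbb E\Phi\Big(\big(\textstyle\sum d_i^2\big)^{1/2}\Big). \tag{9}
$$

Also,

$$
\mathbb EN^4\le c\,\mathbb E\big(\textstyle\sum\mathbb E[d_i^2\mid\mathcal F_{i-1}]\big)^2+c\sum\mathbb Ed_i^4. \tag{10}
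$$

**Lemma 1.** *Assume the conditions of Theorem 2 with $\Delta<1$, and let $A(a)$ be the miscoverage of the threshold $t(a)$. For every $\gamma\in(0,1]$ there is a random variable $\Xi\ge0$ such that, for all $a\in[\alpha/2,2\alpha]$,*

$$
e(a):=\frac{(\sqrt{A(a)}-\sqrt a)^2}{\alpha}\le\gamma\big(1-\sqrt{A(a)/\alpha}\big)^2+\Xi.
$$

*Moreover, $\mathbb E\Xi\le c_\gamma\Delta$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* Since $\Delta<1$, we have $\Delta\ge1/(\alpha n)$. Let $V_i$ be the survival function of the score evaluated at $S_i$, so that $V_i$ is uniform. For $v\in[0,1]$ put $G(v)=m^{-1}\sum_{i\le m}W_i\mathbf 1\{V_i<v\}$, and extend $G$ to $\mathbb R$ with slope one. Almost surely, $A(a)=\min\{1,\sup\{v:G(v)\le a\}\}$.

Let $\eta=\sqrt{\gamma/384}$, and define

$$
D(r)=\frac{G(\alpha(1+r))}{\alpha}-(1+r),\qquad \zeta=\sup\{|r|:|D(r)|>\eta|r|\},
$$

with $\sup\emptyset=0$. The function $r+D(r)$ is nondecreasing.

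*Step 1: reduction to $\zeta$.* Monotonicity gives $|D(r)|\le\eta|r|+3\zeta$ for all $r$. Write $a=\alpha(1+x)$, so that $|x|\le1$, and let $r^*=\sup\{r:r+D(r)\le x\}$. Then $|r^*-x|\le\eta|r^*|+3\zeta$. As $a\le1$, it follows that

$$
u:=|A(a)-a|/\alpha\le|r^*-x|\le2\eta|x|+6\zeta.
$$

Since $e(a)\le\min\{2u^2,u\}$, we get

$$
e(a)\le16\eta^2x^2+144\min\{\zeta^2,\zeta\}.
$$

Furthermore, $x^2\le6(1-\sqrt{a/\alpha})^2\le12(1-\sqrt{A(a)/\alpha})^2+12e(a)$. The claimed inequality follows with $\Xi=288\min\{\zeta^2,\zeta\}$.

*Step 2: an integral bound.* Suppose $|D(r)|>\eta|r|$. By monotonicity, $|D|>\eta|r|/2$ on an interval of length $\eta|r|/2$ with endpoint $r$. Hence

$$
\min\{\zeta^2,\zeta\}\le\frac4\eta\int_{\mathbb R}\min\{|r|,1\}\,\mathbf 1\{|D(r)|>\eta|r|/4\}\,dr. \tag{11}
$$

Let $v$ be $\alpha(1+r)$ clipped to $[0,1]$. Write $D(r)=N(r)-B(r)$, where $N(r)$ is the sum of the martingale differences

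$$
d_i=\frac{W_i\mathbf 1\{V_i<v\}-\mathbb E[W_i\mathbf 1\{V_i<v\}\mid\mathcal F_{i-1}]}{\alpha m}.
$$

By (6) and $\Delta<1$, the event $\{\pi_i<1/(\alpha n)\}$ has conditional probability at most $\alpha\Delta$. Thus $0\le B(r)\le\Delta$. The values $|r|<8\Delta/\eta$ contribute at most $16\Delta/\eta$ to the integral in (11). For all other $r$, the event in (11) implies $|N(r)|>\eta|r|/8$.

*Step 3: the martingale term.* By (6),

$$
\mathbb E[W_i^2\mathbf 1\{V_i<v\}\mid\mathcal F_{i-1}]\le\alpha n\Delta\max\{\alpha,v\}.
$$

For every $|r|\le1$, the sum $\sum d_i^2$ is bounded by the same variable

$$
U^2=(\alpha m)^{-2}\sum_{i\le m}\big(W_i^2\mathbf 1\{V_i<2\alpha\}+4\alpha^2\big).
$$

Since $n\le3m$ and $n\Delta\ge1$, we have $\mathbb EU^2\le18\Delta$. Apply (9) with $\Phi(s)=s^4$ for $s\le1$ and $\Phi(s)=4s-3$ for $s>1$. Because $\int_0^\infty\Phi(s)s^{-3}ds=3$,

$$
\int_{-1}^1|r|\,\mathbb P(|N(r)|>\eta|r|/8)\,dr\le c\int_0^\infty r\,\mathbb E\Phi\Big(\frac{8U}{\eta r}\Big)dr\le\frac{c\Delta}{\eta^2}.
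$$

For $r>1$, we have $|d_i|\le3$, and the conditional variances sum to at most $6r\Delta$. By (10), $\mathbb EN(r)^4\le cr^2\Delta$. So $\mathbb P(|N(r)|>\eta r/8)\le c\Delta/(\eta^4r^2)$, whose integral over $r>1$ is $c\Delta/\eta^4$. For $r<-1$, $D(r)=0$. Taking expectations in (11) completes the proof. ∎

### A.4 Proof of Theorem 2

Since $\mathcal R\le1$, assume $\Delta<1$, so that $\Delta\ge1/(\alpha n)$. In both regimes, (6) holds conditionally on the past, because $\Delta_P\le\Delta_C$.

Let $k_0$ be the first $k$ with $2h_kn\Delta\ge1$, and let $\rho=\min\{\sigma,k_0\}$. For $k<k_0$ we have $h_k<\alpha/2$. The formula for $\Omega_k$ gives

$$
\sum_k\omega_kh_k\le\frac8n,\qquad \Omega_{k_0}\le\Big(\frac4{h_{k_0}n}\Big)^2\le64\Delta^2. \tag{12}
$$

*Step 1: moments of the charge.* Fix $k<\rho$, drop the index, and write $e=e(a)$. Since $2hn\ge1$,

$$
\min\{1,2h/(\alpha\pi)\}\le2hn\,\varepsilon. \tag{13}
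$$

By (6), the probability $q=\mathbb P_k(\pi<2h/\alpha)$ satisfies $q\le2hn\Delta\max\{\alpha,q\}$. As $2hn\Delta<1$, this forces $q\le2\alpha hn\Delta$.

For $L^P$, combine (6), (13) and $A\le4\alpha+2\alpha e$ to get

$$
h\,\mathbb E_kL^2\le\alpha hn\Delta(\alpha+A)+hq\le\alpha^2(6hn\Delta+e).
$$

For $L^C$, we have $1/(\alpha n)\le\mathbb E_k\varepsilon\le\alpha\Delta$, and so

$$
h\,\mathbb E_kL^2\le h+\alpha hn\,\mathbb E_k\varepsilon\le2\alpha^2hn\Delta.
$$

*Step 2: one round.* The next budget is $a'=a(1+z)$ with $z=\frac h{1-h}(1-L/a)$. By (5),

$$
h\sqrt A+(1-h)\mathbb E_k\sqrt{a'}\ge\sqrt a-\frac h{2\sqrt a}\Big[(\sqrt A-\sqrt a)^2+\mathbb E_kL-A\Big]-h^2\sqrt a\,\mathbb E_k(1-L/a)^2.
$$

Now use (7), Step 1, $n\Delta\ge1$ and $a\in[\alpha/2,2\alpha]$. For a universal $c_1\ge1$,

$$
h\sqrt{A/\alpha}+(1-h)\mathbb E_k\sqrt{a'/\alpha}\ge\sqrt{a/\alpha}-c_1h\,(e+hn\Delta). \tag{14}
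$$

*Step 3: summation.* Let $\tilde A=A_J$ if $J<\rho$, and $\tilde A=a_\rho$ otherwise. Put

$$
\tilde{\mathcal R}=1-\mathbb E\sqrt{\tilde A/\alpha},\qquad H=\mathbb E\Big(1-\sqrt{\tilde A/\alpha}\Big)^2.
$$

By (8), $\mathbb E\tilde A\le\alpha$, so $H\le2\tilde{\mathcal R}$. Multiply (14) by $\Omega_k$ and sum over $k<\rho$. With (12) and Lemma 1 for $\gamma=1/(4c_1)$, this gives

$$
\tilde{\mathcal R}\le c_1\mathbb E\sum_{k<\rho}\omega_ke(a_k)+8c_1\Delta\le H/4+c\Delta.
$$

Hence $\tilde{\mathcal R}\le c\Delta$ and $H\le c\Delta$.

*Step 4: early termination.* On $\{J<\rho\}$ the returned set has miscoverage $\tilde A$. Therefore

$$
\mathcal R\le\tilde{\mathcal R}+\mathbb E\Big[\sqrt{\tilde A/\alpha}\ \mathbf 1\{J\ge\rho\}\Big].
$$

If $\tilde A\notin[\alpha/2,2\alpha]$, then $\sqrt{\tilde A/\alpha}\le9(1-\sqrt{\tilde A/\alpha})^2$. If $J\ge\rho$ and $\tilde A\in[\alpha/2,2\alpha]$, then $\rho=k_0$, so $J\ge k_0$. The last expectation is thus at most $9H+\sqrt2\,\Omega_{k_0}\le c\Delta$. ∎

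### A.5 Proof of Proposition 2

Let $q=n^{-1/2}$ and let $S$ be uniform on $[0,1]$. Set $\pi=q$ if $S\le q$, and $\pi=1$ otherwise, and take $Z=\pi$. Then $\mathbb E[1/\pi]\le2$. Let $N$ count the samples with $\pi=1$, and let $K$ count the other clean samples. Note that $\mathbb E[K\mid N]=q(n-N)$ and $\mathbb EK=1$.

The PCP threshold is nondecreasing in its level $\lambda=1-\alpha+\beta$ and in $\tilde w$. If $\beta\ge q/2$, lower $(\lambda,\tilde w)$ to $(1-\alpha+q/2,\,0)$. If $\beta<q/2$, then $\tilde w\ge1/q$ whenever $n-N\ge nq/2$, and we lower the pair to $(1-\alpha,\,1/q)$. The event $n-N\notin[nq/2,\,n/2]$ has probability $e^{-\Omega(\sqrt n)}$ and can be ignored.

Put $j=\lambda(N+\tilde w)-(1-\lambda)K/q$, which is at most $N$ for large $n$. If $j>0$, the lowered threshold is the $\lceil j\rceil$-th smallest of $N$ uniform points on $[q,1]$. Its expected coverage given $(N,K)$ is then at least

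$$
q+(1-q)\frac j{N+1}.
$$

If $j\le0$, this expression is at most $q$, and this case has probability $O(q)$ by Markov's inequality. It therefore contributes an error $O(1/n)$.

Since $\mathbb E[(1-q)/(N+1)]=(1-q^{n+1})/(n+1)$, we have $\mathbb E[(1-q)K/(N+1)]\le q^2$. The coverage is thus at least

$$
q+(1-q)\lambda+\frac{\lambda\tilde w}n-(1-\lambda)q-O(1/n)=\lambda+\frac{\lambda\tilde w}n-O(1/n).
$$

In both cases this is at least $1-\alpha+q/2-O(1/n)$, uniformly in $\beta$. The claim follows from (3). ∎

### A.6 Proof of Theorem 3

The upper bounds in regimes P and C follow from Theorems 1 and 2.

**Upper bound in regime T.** Let $\nu=n/2$. Define $\kappa(\pi)=\min\{1,64/(\alpha\nu\pi)\}$ and $w(\pi)=(1-\kappa(\pi))/\pi$, with $w(0)=0$. Then $w\le\kappa\alpha\nu/64$. In this part, write $W_i=(1-M_i)w(\pi_i)$.

Draw $N\sim{\rm Poisson}(\nu)$. Return $[0,1]$ if $N>n$, and also, independently, with probability $\kappa(\pi^{\rm test})$. Otherwise exclude exactly those $y$ with

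$$
w(\pi^{\rm test})+\sum_{i\le N}W_i\mathbf 1\{Y_i\le y\}\le\alpha\nu.
$$

For the analysis, extend the sample to an infinite i.i.d. sequence. Ignoring the check $N>n$ can only raise the miscoverage. We have $\mathbb E[W\mid Y,\pi]=1-\kappa$, and $\nu\,\mathbb P(N=j)=(j+1)\mathbb P(N=j+1)$. Adding the test point to the sample and using symmetry, the miscoverage is therefore at most

$$
\frac1\nu\,\mathbb E\sum_{j\le N}W_j\mathbf 1\Big\{\sum_{i\le N}W_i\mathbf 1\{Y_i\le Y_j\}\le\alpha\nu\Big\}\le\alpha.
$$

The last step, as in [4], applies the inner inequality to the largest $Y_j$ that satisfies it. So the method is valid.

Now condition on $\pi^{\rm test}$ and put $a=\alpha-w(\pi^{\rm test})/\nu\ge\alpha/2$. In the benchmark, $Y^2$ is uniform. Define

$$
T(v)=\frac1\nu\sum_{i\le N}W_i\mathbf 1\{Y_i^2\le v\},\qquad \Gamma(v)=\mathbb E[\kappa(\pi)\mathbf 1\{Y^2\le v\}].
$$

The process $G(v)=v-\Gamma(v)-T(v)$ has independent centered increments, and its variance is at most $\alpha\Gamma(v)/64$.

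Let $\tau=\min\{2a,\inf\{v:T(v)>a\}\}$, so that the rule excludes $[0,\sqrt\tau)$. Put $z=(G(\tau)+\Gamma(\tau)/8)/a$. If $\tau<2a$, then $\tau=T(\tau)+G(\tau)+\Gamma(\tau)\ge a(1+z)$. If $\tau=2a$, then $\sqrt{\tau/a}>9/8$. In both cases (5) gives $\sqrt{\tau/a}\ge1+z/2-z^2/2$.

Write $g=\mathbb E\Gamma(\tau)/a$. Optional stopping and $\Gamma(\tau)\le2a$ give

$$
\mathbb Ez=g/8,\qquad \mathbb Ez^2\le g/16+g/16.
$$

Hence $\mathbb E\sqrt\tau\ge\sqrt a\ge\sqrt\alpha\,(1-\kappa(\pi^{\rm test}))$. Finally, $\mathbb P(N>n)\le2/n$ and $\tau\le2\alpha$, so

$$
\mathcal R\le1-\mathbb E(1-\kappa)^2+3/n\le259\,\Delta_T.
$$

**Lower bounds.** Let $\Delta$ be $\Delta_T$, $\Delta_P$ or $\Delta_C$, according to the regime, and let $B^*=[0,\sqrt\alpha]$. Write $P$ for the benchmark law of $Y$.

*Step 1: two nearby models.* In regime T, take $g\equiv\alpha$. In regime P, take a function $g(\pi)$ attaining ${\rm Tail}_\alpha(\varepsilon)$. In both cases $\mathbb Eg=\alpha$ and $\mathbb E[g\varepsilon]=\alpha\Delta$.

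Given $\pi$, let $Y\in B^*$ with probability $p=(g+\alpha)/2\le3/4$ in the base model, and $p+g\varepsilon/4$ in the alternative. Within $B^*$ and within its complement, $Y$ follows the conditional law of $P$. The base model has marginal $P$. The $\chi^2$ divergence of one observation is

$$
\mathbb E\Big[\frac{\pi(g\varepsilon/4)^2}{p(1-p)}\Big]\le\frac12\mathbb E[g\pi\varepsilon^2]\le\frac\Delta{2n}.
$$

In regime C, let $Y\sim P$ be independent of $\pi$ in the base model. For the alternative, replace each unit, with probability

$$
\delta(\pi)=\frac{\varepsilon}{4(1-\alpha)}\min\Big\{1,\frac\alpha{\mathbb E\varepsilon}\Big\},
$$

by a unit with $\pi=0$ and $Y\sim P(\cdot\mid B^*)$. A corrupted sample reveals only that it is corrupted. Since $\mathbb E\pi\le1/2$, the divergence of one observation is

$$
\mathbb E[\pi\delta^2]+\frac{(\mathbb E[\pi\delta])^2}{1-\mathbb E\pi}\le2\,\mathbb E[\pi\delta^2]\le\frac\Delta{2n}.
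$$

In every regime, the likelihood ratio $\Lambda$ of the $n$ observations therefore satisfies ${\rm Var}\,\Lambda\le e^{\Delta/2}-1\le\Delta\le1$.

Given everything the method sees, $Y^{\rm test}$ has law $P$ in the base model. In the alternative, its law is obtained from $P$ by moving mass $d$ proportionally from the complement of $B^*$ into $B^*$. Here $d=\alpha\varepsilon(\pi^{\rm test})/4$ in regime T, and $d=\alpha\Delta/4$ otherwise. In all cases $d$ is independent of $\Lambda$, and

$$
d\le\alpha/4,\qquad \mathbb Ed=\alpha\Delta/4,\qquad \mathbb Ed^2\le\alpha^2\Delta/16.
$$

*Step 2: geometry.* Take any valid method, and let $B=[0,1]\setminus C$. Define

$$
\xi=1-\frac{|B|}{\sqrt\alpha},\qquad D=\frac1\alpha\int_{B\triangle B^*}|y-\sqrt\alpha|\,dy.
$$

Direct integration gives $P(B)=\alpha(1-2\xi+2D)$. Also $|B\triangle B^*|^2/4\le\alpha D$, so

$$
|\xi|\le2\sqrt D,\qquad P(B\triangle B^*)\le\alpha(4\sqrt D+2D).
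$$

In the base model, the regret is $\mathcal R=\mathbb E\xi$, and validity gives $\mathbb ED\le\mathcal R$.

*Step 3: change of measure.* In the alternative, the conditional miscoverage is at least

$$
P(B)+d\Big(1-\frac{P(B\triangle B^*)}\alpha\Big)\ge\alpha(1-2\xi)+d-4d\sqrt D.
$$

Validity in the alternative therefore implies

$$
\alpha\Delta/4\le2\alpha\,\mathbb E[\Lambda\xi]+4\,\mathbb E[\Lambda d\sqrt D].
$$

By Cauchy–Schwarz, $\mathbb E[\Lambda\xi]\le\mathcal R+2\sqrt{\Delta\mathcal R}$ and $4\,\mathbb E[\Lambda d\sqrt D]\le\alpha\sqrt{2\Delta\mathcal R}$. Thus

$$
\Delta/4\le2\mathcal R+(4+\sqrt2)\sqrt{\Delta\mathcal R},
$$

which forces $\mathcal R\ge\Delta/500$. ∎
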